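# The best entropy for information-directed sampling in two-state bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-directed sampling (IDS) weighs immediate regret against the expected decrease of an entropy, usually Shannon's. We ask which entropy brings IDS closest to the Bayes-optimal policy, and we answer this for discounted bandits with two states and two arms. On the Bernoulli family of Hirling, Nicoletti and Celani, we minimize the worst-case ratio of IDS regret to optimal regret over all concave entropies and all values of the tuning parameter $\alpha$. The minimum is exactly $1.71995\ldots$, and it is attained by the entropy $\sqrt{b(1-b)}$ with $\alpha=0$. With Shannon's entropy the ratio is unbounded. For general observations and rewards the square-root entropy is again the best choice, with a ratio of at most $16/7$, and it is the only choice that is best for every arm. Even an entropy designed for a single one-fair-coin problem cannot make IDS optimal at all horizons.

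## I. Introduction

> "The real justification of these definitions, however, will reside in their implications."
> ―Claude Shannon, *A Mathematical Theory of Communication*

An agent that pays for information with lost reward needs a way to measure what it buys. Must the measure be Shannon's? If others serve better, which is the best? And with the best one, can an agent that looks one step ahead do as well as an agent that solves the Bellman equation?

Information-directed sampling (IDS), due to Russo and Van Roy [1], chooses actions by minimizing a ratio between expected regret and expected decrease of entropy. Hirling, Nicoletti and Celani [2] adapted it to discounted problems and tested it on bandits with two arms and two hidden states. They scored it by its largest relative excess of regret over the optimal policy, and studied numerically how this score depends on a tuning parameter $\alpha$. They also suggested trying other entropies. Here we optimize their score over all entropies at once.

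The idea that any concave function of the belief can measure uncertainty goes back to DeGroot [3]. Lattimore and Szepesvári [4] brought such functions into the information ratio and used a square-root potential to sharpen minimax bounds. Lattimore and György [5] varied the exponent of the ratio. Kirschner et al. [6] designed an information gain with which a frequentist version of IDS has optimal logarithmic regret in linear bandits. These results control how regret grows with the horizon, but they do not compare IDS with the optimal policy at every prior and horizon.

A comparison of that kind is known for Thompson sampling. With independent arms, its expected number of wrong choices is at most twice that of any policy [7, 8]. This gives a factor $2$ in regret when all mistakes cost the same. The bounds below allow dependent arms and unequal costs, and give a factor below $1.72$ on the whole family studied in [2].

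The optimal policy for two states is classical. Following work on Bernoulli arms [9, 10], Keener [11] showed that it is a threshold rule and expressed the threshold through ladder variables. We need the regret of non-optimal thresholds as well, and we obtain it from running maxima of likelihood ratios. The method is that of Darling, Liggett and Taylor for optimal stopping [12], and is related to Kemperman's treatment of oscillating random walks [13].

Our main results are the guarantee of Theorem IV.2 and the matching lower bounds of Theorems V.1 and V.2. Together they give the exact constant of Corollary VI.1. Proofs are collected in the Appendices.

## II. Bandits with two states

In this section we fix the model and give an exact expression for the regret of every threshold policy.

### A. Arms, beliefs and regret

The environment is in a fixed hidden state $s\in\{+,-\}$, and the agent repeatedly chooses an arm $a\in\{+,-\}$. It sees an observation $y$ with a positive density or mass function $p(y|s,a)$. It receives a reward determined by $a$ and $y$, with finite mean $r(s,a)$. Arm $a$ is the better one in state $s=a$, and playing it in the other state costs

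$$d_a=r(-a,-a)-r(-a,a)>0 .$$

The belief $b$ is the posterior law of $s$, and we always take $0<b(+)<1$. Its Bayesian update is written $b'_{ay}$. The one-step regret of arm $a$ is $\Delta_a(b)=d_a\,b(-a)$. For a discount factor $\gamma\in(0,1)$, with effective horizon $T=1/(1-\gamma)$, a policy $\pi$ has regret

$$\mathcal R_\pi(b)=\mathbb E_\pi\sum_{n\ge0}\gamma^n\Delta_{a_n}(b_n),\qquad b_0=b .$$

The smallest possible regret $\mathcal R^*$ is the unique bounded solution of

$$\mathcal R^*(b)=\min_a\big[\Delta_a(b)+\gamma\,\mathbb E\,\mathcal R^*(b'_{ay})\big].\tag{1}$$

We call an arm *known* if its observations have the same law in both states. We call it *balanced* if the law of $p(y|-s,a)/p(y|s,a)$ in state $s$ is the same for both $s$. Known arms are balanced, and so are Gaussian arms whose variance does not depend on the state.

In the family of [2], arm $a$ is a coin that wins with probability $\theta_a\in[1/2,1)$ in state $a$ and with probability $1-\theta_a$ otherwise. These arms are balanced too. The *one-fair-coin* problem is the case $\theta_-=1/2<\theta_+$.

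### B. Analytical solution for the regret

Suppose that arm $a$ is played repeatedly in state $a$, where it is the right choice. The evidence against it after $n$ plays is the likelihood ratio

$$\Lambda_n=\prod_{i=1}^n\frac{p(y_i|-a,a)}{p(y_i|a,a)},\qquad \Lambda_0=1 .$$

Let $N$ be an independent time with $\mathbb P(N\ge n)=\gamma^n$, and set

$$M_a=\max_{0\le n\le N}\Lambda_n,\qquad J_a=\mathbb E M_a,\qquad Z_a=T\,\Delta_a(b)\,\frac{M_a}{J_a},$$

with $M_+$ and $M_-$ independent. Since $\mathbb E\Lambda_n=1$, we have $1\le J_a\le T$. A known arm has $M_a=J_a=1$.

**Lemma II.1.** *For $c>0$, let $\pi_c$ be the policy that plays $+$ if $\Delta_-/J_->c\,\Delta_+/J_+$, and plays $-$ otherwise. Then*

$$\mathcal R_{\pi_c}(b)=\mathbb E\big[Z_+\mathbf 1\{Z_->cZ_+\}+Z_-\mathbf 1\{Z_-\le cZ_+\}\big].\tag{2}$$

*The same holds if ties go to $+$ in both the policy and the formula. The policy $\pi_1$ is optimal, so that*

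$$\mathcal R^*(b)=\mathbb E\min(Z_-,Z_+).\tag{3}$$

The optimality of a threshold rule is Keener's theorem [11]. Appendix A gives a short proof of the whole lemma. Note that the optimal policy already minimizes a ratio, namely $\Delta_a/J_a$. The question is how well an entropy can imitate the denominator $J_a$.

## III. Information-directed sampling with a general entropy

By an *entropy* we mean any nonnegative concave function $H$ of $b(+)\in[0,1]$ that is not identically zero. We assume neither smoothness nor symmetry. The discounted information measure of [2] becomes

$$I_a(b)=H(b)-\gamma\,\mathbb E H(b'_{ay})\ \ge\ (1-\gamma)H(b)>0 .$$

For $\alpha\in[0,1]$, the policy IDS$(H,\alpha)$ draws its arm from the distribution $\pi$ that minimizes

$$\frac{\sum_a\pi(a)\Delta_a(b)}{\big(\sum_a\pi(a)I_a(b)\big)^{1-\alpha}} .$$

Ties between the arms go to a fixed arm. With Shannon's entropy this is the policy IDS$(\alpha)$ of [2]. For a given bandit and discount factor, we measure performance by the competitive ratio

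$$\mathcal C(H,\alpha)=\sup_b\frac{\mathcal R_{\mathrm{IDS}(H,\alpha)}(b)}{\mathcal R^*(b)},$$

which is $1+\Delta\mathcal R$ in the notation of [2].

If the entropy may depend on the entire problem, the question is trivial. The function $H=\mathcal R^*$ is an entropy, and Eq. (1) says that $\Delta_a\ge I_a$, with equality exactly for optimal arms. Hence $\mathcal C(\mathcal R^*,0)=1$. This choice requires solving the problem first. We will see that a definite price appears once the entropy must be chosen without knowing the rewards, or without knowing the horizon.

## IV. The square-root entropy

We now consider the entropies $H_q(b)=b(+)^{1-q}\,b(-)^q$ with $0<q<1$, and above all the square-root entropy $H_{1/2}$. Let

$$\rho_a=\int\sqrt{p(y|+,a)\,p(y|-,a)}\,dy$$

be the Bhattacharyya coefficient of arm $a$. Bayes' rule gives $\mathbb EH_{1/2}(b'_{ay})=\rho_aH_{1/2}(b)$. Therefore IDS$(H_{1/2},0)$ plays the arm that minimizes

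$$\frac{\Delta_a(b)}{1-\gamma\rho_a}.\tag{4}$$

### A. Optimal and IDS decision boundaries

When discussing a single arm we drop its index. Let $M'$ be defined like $M$, for the same arm, with the roles of the two states exchanged. Put

$$\rho(q)=\mathbb E\Lambda_1^q,\qquad \kappa(q)=\frac{(1-\gamma)J}{1-\gamma\rho(q)},\qquad \kappa=\kappa(1/2),$$

so that $\rho(1/2)=\rho$. Rule (4) is then the threshold policy $\pi_c$ with $c=\kappa_+/\kappa_-$.

**Lemma IV.1.** *For every arm, $\kappa(q)=\mathbb E[M^q]\;\mathbb E[(M')^{1-q}]$. In particular $1\le\kappa\le4$.*

Thus the odds at which rule (4) switches arms are always within a factor $4$ of the optimal ones.

### B. Properties of the regret

The cost of a misplaced boundary is described by the function $\Phi$ below, through which we attach a constant $C$ to each arm and discount factor:

$$\Phi(t)=\frac1{\mathbb E\min(1,M/t)},\qquad C=\Phi(\kappa).$$

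We also define

$$\frac1{C_\star}=\min_{0\le\sigma\le1}\Big[\sigma^2+\frac{1-\sigma}{1+\sigma}\Big],\qquad C_\star=1.71995\ldots\tag{5}$$

The minimum is attained at the root $\sigma_\star=0.46557\ldots$ of $\sigma(1+\sigma)^2=1$.

**Theorem IV.2.** *For every two-state, two-armed bandit and every $\gamma$,*

$$\mathcal C(H_{1/2},0)\le\max(C_+,C_-).$$

*Every arm has $C\le16/7$, and every balanced arm has $C\le C_\star$. Moreover,*

$$\mathcal R_{\mathrm{IDS}(H_{1/2},0)}(b)-\mathcal R^*(b)\le\frac9{16}\,\max_{a:\,\rho_a<1}\frac{\Delta_a(b)}{1-\rho_a}.\tag{6}$$

The right-hand side of Eq. (6) does not depend on $\gamma$. In the one-fair-coin problem, where the optimal regret diverges logarithmically, rule (4) therefore stays within an additive constant of it. Both results of this section are proved in Appendix B.

## V. One known arm

We next show that no other entropy does better. It is enough to consider a known arm paired with a *risky* arm, whose observations have density $P$ when it is the better arm and $Q$ when it is the worse one. In this section $M$, $\rho$, $\kappa$ and $C$ refer to the risky arm. The proofs are in Appendix C.

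### A. Entropies that do not depend on the rewards

Fix $\gamma$ and the risky arm. Let $\mathcal F$ be the family of bandits in which the mean of the known arm lies strictly between the two possible means of the risky arm, and the risky arm carries either label, $+$ or $-$. The label is irrelevant when $H$ is symmetric in the two states.

**Theorem V.1.** *For every entropy $H$ and every $\alpha\in[0,1]$, which may both depend on $\gamma$, $P$ and $Q$,*

$$\sup_{\mathcal F}\mathcal C(H,\alpha)\ \ge\ C\ =\ \sup_{\mathcal F}\mathcal C(H_{1/2},0).$$

*Equality requires $\alpha=0$. If $\log(P/Q)$ is not almost surely confined to a lattice $\ell\mathbb Z$, it also requires $H$ to be a multiple of $H_{1/2}$ on $(0,1)$.*

The square-root entropy is thus the best choice separately for each risky arm and each horizon. For a Gaussian arm, for example, it is the only best choice.

Together with Theorem IV.2, this shows that $(H_{1/2},0)$ minimizes the worst competitive ratio over *all* two-state, two-armed bandits. The minimal value is the supremum of $C$ over arms and discount factors. An example in Appendix D shows that it is at least $2$, so it lies in $[2,16/7]$.

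### B. Entropies that do not depend on the horizon

Now fix a single bandit whose arm $-$ is known, and let the entropy be tailored to it, rewards included. Let $q\in(0,1)$ be the Chernoff exponent, that is, the minimizer of $\rho(q)=\int P^{1-q}Q^q$. Let $M_\infty$ and $M'_\infty$ be the maxima taken over all $n\ge0$, and set

$$\kappa_\infty=\mathbb E[M_\infty^q]\;\mathbb E[(M'_\infty)^{1-q}],\qquad C_\infty=\frac1{\mathbb E\min(1,M_\infty/\kappa_\infty)} .$$

**Theorem V.2.** *For every entropy $H$ that does not depend on $\gamma$, and every choice of $\alpha(\gamma)\in[0,1]$,*

$$\limsup_{\gamma\to1}\ \mathcal C(H,\alpha(\gamma))\ \ge\ C_\infty>1 .$$

*The bound is attained: $\mathcal C(H_q,0)\to C_\infty$ as $\gamma\to1$.*

For a balanced arm $\rho(q)=\rho(1-q)$. In that case $q=1/2$, and the square-root entropy is once more the best.

## VI. One fair coin and the performance of Shannon's entropy

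We now return to the coins of [2], for which the constants can be computed.

### A. The sharp constant

In the one-fair-coin problem, put $\sigma=\sqrt{(1-\theta_+)/\theta_+}$. Each play multiplies $\Lambda_n$ by $\sigma^2$ or $\sigma^{-2}$, and the gambler's ruin formula gives $\mathbb P(M_\infty\ge\sigma^{-2k})=\sigma^{2k}$ for $k=0,1,\dots$ Hence

$$\mathbb E\sqrt{M_\infty}=1+\sigma,\qquad \kappa_\infty=(1+\sigma)^2 .$$

Take $\sigma=\sigma_\star$, which means $\theta_+=0.8218\ldots$ Then $\kappa_\infty=1/\sigma_\star<\sigma_\star^{-2}$, so

$$\frac1{C_\infty}=\sigma_\star^2+\frac{1-\sigma_\star^2}{(1+\sigma_\star)^2}=\frac1{C_\star}.$$

The lower bound of Theorem V.2 therefore meets the upper bound of Theorem IV.2.

**Corollary VI.1.** *On the family of coins $(\theta_-,\theta_+)$,*

$$\min_{H,\alpha}\ \sup_{\theta_-,\theta_+,\gamma}\ \mathcal C(H,\alpha)=C_\star=1.71995\ldots,$$

*and $(H_{1/2},0)$ attains the minimum. The value is unchanged if $H$ may depend on $\theta_\pm$ and $\alpha$ may depend on $\theta_\pm$ and $\gamma$.*

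### B. A physical picture

The following heuristic is not used in the proofs, but it explains the square root. Let the bias $\delta=2\theta_+-1$ and the belief $p=b(+)$ be small. One play of the biased coin lowers a smooth entropy by about $-2\delta^2p^2H''(p)$. On the other hand, $(1-\gamma)J$ tends to about $2\delta^2$ as $\gamma\to1$.

As the horizon grows, the optimal boundary moves through all small values of $p$. To follow it, IDS would need

$$-H''(p)=\frac{\lambda}{p^2}\,H(p)\qquad\text{with }\lambda=1 .$$

This is the zero-energy Schrödinger equation in an attractive inverse-square potential. For $\lambda>1/4$ the particle falls to the centre, and every nonzero solution changes sign infinitely often [14]. An entropy must stay positive, so it can reach only the critical coupling $\lambda=1/4$, where $\sqrt p$ is a solution. The missing factor $4$ is the one in Lemma IV.1.

### C. Shannon's entropy

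For Shannon's entropy the effective coupling $-p^2H''/H$ is about $1/\log(1/p)$, which tends to zero. IDS then gives up on the biased coin too early, by a factor that grows with the horizon.

**Proposition VI.2.** *In each one-fair-coin problem there is $k>0$ such that, for all large $T$ and all $\alpha\in[0,1]$,*

$$\mathcal C(H_{\mathrm{Shannon}},\alpha)\ge k\,\frac{\log T}{\log\log T}.$$

The proof is in Appendix D. The divergence is slow, and it is exhibited at priors that move with $T$. It is therefore compatible with the good performance found in [2] at moderate horizons and at the uniform prior.

## VII. Discussion

For two states and two arms, the choice of entropy in IDS has a definite worst-case answer. One should take $H=\sqrt{b(+)b(-)}$ and $\alpha=0$, which gives the explicit rule (4). Its remaining loss cannot be removed by any entropy that ignores the rewards or, for balanced arms, by any entropy that ignores the horizon. This does not mean that it beats Shannon's entropy on every individual problem.

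The restriction to two arms cannot be dropped, as we show in Appendix D. Here we allow an arm that sometimes reveals the state.

**Proposition VII.1.** *For every $A$ there is a $\gamma$ such that every pair $(H,\alpha)$ has $\mathcal C(H,\alpha)>A$ on some two-state bandit with at most three arms.*

We have not determined where in $[2,16/7]$ the best constant for unbalanced arms lies. It would also be interesting to know which problems with more than two states admit an entropy with a bounded competitive ratio.

## Appendix A: Regret of threshold policies

*Proof of Lemma II.1.* Use the coordinates $u=\Delta_-(b)=d_-b(+)$ and $v=\Delta_+(b)=d_+b(-)$. Extend each function of the belief to all $u,v>0$ so that it is homogeneous of degree one. The average over the next observation becomes

$$\mathsf A_af(u,v)=\int f\big(u\,p(y|+,a),\,v\,p(y|-,a)\big)\,dy .$$

In particular $\mathsf A_+f(u,v)=\mathbb Ef(u,v\Lambda_1)$, where $\Lambda_1$ belongs to arm $+$. Each $\mathsf A_a$ is positive and preserves $u+v$. Hence Eq. (1) and the Bellman equation of any fixed policy are $\gamma$-contractions in the norm $\sup|f|/(u+v)$, and it suffices to exhibit solutions of finite norm.

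Let $S=\{u/J_->c\,v/J_+\}$. Let $\psi=v/J_+$ on $S$ and $\psi=u/J_-$ elsewhere. Define

$$\chi(u,v)=\mathbb E\,\psi(uM_-,v),\qquad F(u,v)=\mathbb E\,\psi(uM_-,vM_+)=\mathbb E\,\chi(u,vM_+).$$

Then $0\le F\le u+v$, and the right-hand side of Eq. (2) is $TF$.

Let $X=\Lambda_1\tilde M$, where $\tilde M$ is an independent copy of $M_+$. With probability $1-\gamma$ we have $N=0$ and $M_+=1$. Otherwise $M_+$ is distributed as $\max(1,X)$. Since $\mathsf A_+F=\mathbb E\chi(u,vX)$, it follows that

$$F-\gamma\mathsf A_+F=(1-\gamma)\chi(u,v)+\gamma\,\mathbb E\big[\chi(u,v)-\chi(u,vX);\,X<1\big].\tag{A1}$$

The same decomposition, together with $\mathbb EX=J_+$, gives

$$(1-\gamma)J_+=(1-\gamma)+\gamma\,\mathbb E[1-X;\,X<1].\tag{A2}$$

The set $S$ is stable under increasing $u$ and decreasing $v$, and $M_-\ge1$. So if $(u,v)\in S$, then $\chi(u,v')=v'/J_+$ for all $v'\le v$. Equations (A1) and (A2) now give $F-\gamma\mathsf A_+F=(1-\gamma)v$ on $S$. Exchanging the arms gives $F-\gamma\mathsf A_-F=(1-\gamma)u$ off $S$. Thus $TF$ solves the Bellman equation of $\pi_c$. The argument does not depend on which side contains the boundary.

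For $c=1$ we have $\psi=\min(u/J_-,v/J_+)$. Then, at every point,

$$\chi(u,v)\le v/J_+,\qquad \chi(u,v)-\chi(u,v')\le(v-v')/J_+\quad\text{for }v'\le v .$$

Equations (A1) and (A2) give $F-\gamma\mathsf A_+F\le(1-\gamma)v$ everywhere, and likewise $F-\gamma\mathsf A_-F\le(1-\gamma)u$. At each point one of the two is an equality, so $TF$ solves Eq. (1). ∎

## Appendix B: Derivation of the upper bounds

We begin with a restart property. For $\ell>0$, let $\tau$ be the first $n\ge0$ with $\Lambda_n\ge\ell$, so that $\{M\ge\ell\}=\{\tau\le N\}$. Because $N$ is memoryless, conditionally on this event

$$M=\Lambda_\tau\tilde M,\tag{B1}$$

where $\tilde M$ is a copy of $M$ independent of $\Lambda_\tau$. Optional stopping for the nonnegative martingale $\Lambda_n$ gives

$$\mathbb E[\Lambda_\tau;\,\tau\le N]\le1,\qquad\text{and hence}\qquad\mathbb P(M\ge\ell)\le1/\ell.\tag{B2}$$

Integrating this tail bound yields

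$$\mathbb EM^q\le\frac1{1-q},\qquad \Phi(t)\ge\frac t{1+\log t}\quad(t\ge1).\tag{B3}$$

The tail and moment bounds also hold for $M'$, $M_\infty$ and $M'_\infty$. The function $\Phi$ is continuous and equals $1$ on $(0,1]$. It is strictly increasing on $[1,\infty)$, because $\mathbb P(M=1)\ge1-\gamma$.

*Proof of Lemma IV.1.* We use the Wiener–Hopf factorization [15]. It states that, for a random walk $S_n$ started at $0$ and stopped at an independent geometric time $N$, the variables $\max_{n\le N}S_n$ and $S_N-\max_{n\le N}S_n$ are independent, and the latter has the law of $\min_{n\le N}S_n$.

Let $m=\min_{n\le N}\Lambda_n$. Applied to $\log\Lambda_n$, the factorization gives

$$\frac{1-\gamma}{1-\gamma\rho(q)}=\mathbb E\Lambda_N^q=\mathbb EM^q\;\mathbb Em^q .$$

Applied to $-\log\Lambda_n$, it shows that $\Lambda_N/m$ is independent of $m$ and has the law of $M$. Exchanging the states reweights the observations by $\Lambda_N$ and inverts the likelihood ratio. Therefore

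$$\mathbb E(M')^{1-q}=\mathbb E[\Lambda_N\,m^{q-1}]=\mathbb E[(\Lambda_N/m)\,m^q]=J\,\mathbb Em^q .$$

Eliminating $\mathbb Em^q$ proves the identity. The bounds on $\kappa$ follow from $M,M'\ge1$ and Eq. (B3). ∎

**Lemma B.1.** *For $c\ge1$, and with either rule for ties,*

$$\mathcal R_{\pi_c}\le\Phi_+(c)\,\mathcal R^*,\qquad \mathcal R_{\pi_c}-\mathcal R^*\le c\Big(1-\frac1{\Phi_+(c)}\Big)\frac{T\Delta_+}{J_+}.$$

*Proof.* In Eqs. (2) and (3), condition on $M_-$ and measure costs in units of $T\Delta_+/J_+$. Then $Z_-$ is a constant $t$, and $Z_+=M_+$. Let $E=\{M_+\ge t/c\}$.

Off $E$, both integrands equal $M_+$. On $E$, the integrand of Eq. (2) is at most $t$, while Eq. (B1) gives $M_+\ge(t/c)\tilde M$. Hence

$$\mathbb E[\min(t,M_+);E]\ \ge\ t\,\mathbb P(E)\,\mathbb E\min(1,\tilde M/c)=\frac{t\,\mathbb P(E)}{\Phi_+(c)} .$$

Averaging over $M_-$ proves the first claim. The second follows in the same way, because $t\,\mathbb P(E)\le c$ by Eq. (B2). ∎

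**Lemma B.2.** *Every arm has $C\le16/7$, and every balanced arm has $C\le C_\star$.*

*Proof.* If $\kappa=1$ then $C=1$, so assume $\kappa>1$. Put

$$\mu=\mathbb E\sqrt M,\qquad \sigma=\sqrt{\mathbb P(M\ge\kappa)}<1,\qquad \nu=\mathbb E[M;\,M<\kappa].$$

Then $1/C=\sigma^2+\nu/\kappa$. Also $\nu\ge1-\sigma^2$, because $M\ge1$.

The Cauchy–Schwarz inequality, with Eqs. (B1) and (B2) at level $\ell=\kappa$, gives

$$\mathbb E[\sqrt M;\,M<\kappa]\le\sqrt{\nu(1-\sigma^2)},\qquad \mathbb E[\sqrt M;\,M\ge\kappa]=\mu\,\mathbb E[\sqrt{\Lambda_\tau};\,\tau\le N]\le\mu\sigma .$$

Adding the two, we find

$$(1-\sigma)\mu\le\sqrt{\nu(1-\sigma^2)}\le\nu.\tag{B4}$$

For a balanced arm $M'$ has the law of $M$, so $\kappa=\mu^2$. The first inequality in Eq. (B4) then gives $\nu/\kappa\ge(1-\sigma)/(1+\sigma)$, and $C\le C_\star$ follows from Eq. (5).

For a general arm, Lemma IV.1 and Eq. (B3) give $\kappa\le2\mu$. Hence

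$$\frac1C\ge\sigma^2+\frac{1-\sigma}2=\Big(\sigma-\frac14\Big)^2+\frac7{16}.\qquad∎$$

*Proof of Theorem IV.2.* Label the arms and states so that $\kappa_+\ge\kappa_-$. Rule (4) is $\pi_c$ with $1\le c=\kappa_+/\kappa_-\le\kappa_+$, so $\Phi_+(c)\le C_+$. Lemmas B.1 and B.2 give the bounds on the ratio.

If $\rho_+=1$, then arm $+$ is known, $c=1$, and the policy is optimal. Otherwise Eq. (6) follows from Lemma B.1, since $1-1/\Phi_+(c)\le9/16$ and

$$\frac{cT}{J_+}\le\frac{\kappa_+T}{J_+}=\frac1{1-\gamma\rho_+}\le\frac1{1-\rho_+}.\qquad∎$$

## Appendix C: Derivation of the lower bounds

Let arm $-$ be known and arm $+$ be risky. Then $I_-=(1-\gamma)H$. At a belief $b$, write

$$D=\Delta_+/\Delta_-,\qquad g=I_+/I_-\ge1 .$$

**Lemma C.1.** *If $D>\alpha+(1-\alpha)g$ at $b$, then $\mathcal R_{\mathrm{IDS}(H,\alpha)}(b)/\mathcal R^*(b)=\Phi(J/D)$. In particular, this holds for every $\alpha$ when $D>g$.*

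*Proof.* Playing the risky arm with probability $z>0$, instead of $0$, multiplies the information ratio by

$$\frac{1+z(D-1)}{(1+z(g-1))^{1-\alpha}}\ \ge\ \frac{1+z(D-1)}{1+(1-\alpha)z(g-1)}>1 .$$

So IDS plays the known arm. The belief never changes, and the regret is $T\Delta_-$. By Eq. (3), $\mathcal R^*(b)=T\Delta_-\,\mathbb E\min(1,DM/J)$. ∎

It remains to show that no entropy can make $g$ large everywhere. Fix $q\in(0,1)$, let $x=\log(b(+)/b(-))$, and write $H=H_q\,W(x)$.

Since $H$ is concave and nonnegative, $H/b(+)=We^{-qx}$ is nonincreasing in $x$, and $H/b(-)=We^{(1-q)x}$ is nondecreasing. Hence $\log W$ is $1$-Lipschitz. Bayes' rule gives

$$g=T\big(1-\gamma\rho(q)\,\Theta(x)\big),\qquad \Theta(x)=\frac{\mathbb E\,W(x+\xi)}{W(x)},\tag{C1}$$

where $\xi=\log(P(y)/Q(y))$ and $y$ is drawn from the density $P^{1-q}Q^q/\rho(q)$. The variable $\xi$ has finite variance, because $\mathbb Ee^{q\xi}=\mathbb Ee^{-(1-q)\xi}=1/\rho(q)$.

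**Lemma C.2.** *Let $w=\log W$ be $1$-Lipschitz, and let $\zeta$ have mean zero and finite variance. Every closed interval of length $L$ contains a point $x$ with*

$$\mathbb E\,W(x+\zeta)\ge e^{-\mathbb E\zeta^2/L}\,W(x).$$

*Proof.* Let the interval be $[x_0,x_0+L]$, and put $h(z)=w(x_0+L+z)-w(x_0+z)$. This function is $2$-Lipschitz, so

$$\int_{x_0}^{x_0+L}\big[w(x+\zeta)-w(x)\big]dx=\int_0^\zeta h(z)\,dz\ \ge\ \zeta\,h(0)-\zeta^2 .$$

Taking expectations, we find a point $x$ with $\mathbb Ew(x+\zeta)-w(x)\ge-\mathbb E\zeta^2/L$. Jensen's inequality completes the proof. ∎

*Proof of Theorem V.1.* Take $q=1/2$ and put $g_0=T(1-\gamma\rho)$. Then $g_0>1$ and $J/g_0=\kappa$.

Giving the risky arm the other label replaces $\xi$ by $-\xi$ in Eq. (C1). Let $g_*\ge1$ be the infimum of $g$ over all beliefs and both labels. Let $\zeta$ be $\xi$ multiplied by an independent fair sign. Then $\mathbb EW(x+\zeta)/W(x)$ is the average of the values of $\Theta(x)$ for the two labels. Lemma C.2 with $L\to\infty$ shows that its supremum is at least $1$. Hence $g_*\le g_0$.

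The value of $g$ does not depend on the mean of the known arm. By varying that mean we can give $D$ any positive value at any fixed belief. Lemma C.1 and the continuity of $\Phi$ therefore give

$$\sup_{\mathcal F}\mathcal C(H,\alpha)\ \ge\ \Phi\Big(\frac J{\alpha+(1-\alpha)g_*}\Big)\ \ge\ \Phi(\kappa)=C .$$

A known arm has constant $1$, so Theorem IV.2 shows that $(H_{1/2},0)$ attains this bound.

Suppose that $(H,\alpha)$ attains it too. Since $\Phi$ is strictly increasing on $[1,\infty)$, we must have $\alpha+(1-\alpha)g_*=g_0$. This forces $\alpha=0$ and $g_*=g_0$. Consequently $\mathbb EW(x+\zeta)\le W(x)$ for every $x$.

Let $S_n$ be the random walk with steps distributed as $\zeta$. Then $W(S_n)$ is a nonnegative supermartingale and converges almost surely. By the Chung–Fuchs theorem [16], a mean-zero walk whose steps are not confined to a lattice $\ell\mathbb Z$ almost surely visits every open interval infinitely often. In the nonlattice case the continuous function $W$ must therefore be constant. ∎

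*Proof of Theorem V.2.* The function $\rho(\cdot)$ is continuous and strictly convex on $[0,1]$, and equals $1$ at both ends. At its minimizer $q$ we thus have $\rho(q)<1$ and $\rho'(q)=0$. The latter says that $\mathbb E\xi=0$.

We may couple the times $N$ so that $N\uparrow\infty$ as $\gamma\uparrow1$. Then $\kappa(q)\to\kappa_\infty<\infty$, by Lemma IV.1, Eq. (B3) and monotone convergence. Put $\Phi_\infty(t)=1/\mathbb E\min(1,M_\infty/t)$. By bounded convergence, $\Phi(t_\gamma)\to\Phi_\infty(t)$ whenever $t_\gamma\to t>0$.

Lemma C.2 provides points $x_n\in[-2n,-n]$ with $\liminf\Theta(x_n)\ge1$. At these beliefs $D_n=(d_+/d_-)e^{-x_n}\to\infty$. Fix $\eta>0$ and, for large $n$, define $\gamma_n\to1$ by

$$1-\gamma_n=\frac{(1+\eta)(1-\rho(q))}{D_n}.$$

At belief $x_n$ and discount factor $\gamma_n$, Eq. (C1) and the definition of $\kappa(q)$ give

$$\frac{g}{D_n}=\frac{1-\gamma_n\rho(q)\Theta(x_n)}{(1+\eta)(1-\rho(q))},\qquad \frac J{D_n}=\kappa(q)\,\frac{1-\gamma_n\rho(q)}{(1+\eta)(1-\rho(q))}.$$

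The first quantity is eventually below $1$, and the second tends to $\kappa_\infty/(1+\eta)$. By Lemma C.1, $\limsup\mathcal C\ge\Phi_\infty(\kappa_\infty/(1+\eta))$. Letting $\eta\to0$ gives the bound $C_\infty$.

Since $\mathbb P(\Lambda_1>1)>0$, we have $\kappa_\infty>1$. Then $\mathbb P(M_\infty\ge\kappa_\infty)\le1/\kappa_\infty<1$, so $C_\infty>1$.

Finally, for $H=H_q$ we have $\Theta\equiv1$, so IDS$(H_q,0)$ is the policy $\pi_c$ with $c=\kappa(q)\ge1$. Lemmas B.1 and C.1 give $\mathcal C(H_q,0)=\Phi(\kappa(q))$, which tends to $C_\infty$. ∎

## Appendix D: Examples

### An unbalanced coin

Let the risky coin lose with probability $\eta$ in the good state and with probability $\lambda>\eta$ in the bad state. As $\eta\to0$, the chance of a loss by time $N$ in the good state vanishes. Hence $\mathbb P(M=1)\to1$, and $\Phi(t)\to t$ for each $t\ge1$.

In the bad state, let $G$ be the length of the initial run of wins, truncated at $N$. Then $\mathbb P(G\ge k)=(\gamma(1-\lambda))^k$ and $M'\ge((1-\eta)/(1-\lambda))^G$. Since $\kappa\ge\mathbb E\sqrt{M'}$,

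$$\liminf_{\eta\to0}C\ \ge\ \frac{1-\gamma(1-\lambda)}{1-\gamma\sqrt{1-\lambda}} .$$

The right-hand side tends to $2$ if we let $\gamma\to1$ and then $\lambda\to0$.

### Shannon's entropy

*Proof of Proposition VI.2.* Let $p=b(+)$ and $K=\mathrm{KL}(P\|Q)$. The mutual information of one play of the biased coin is

$$pK-\mathrm{KL}\big(pP+(1-p)Q\,\|\,Q\big)\le pK,$$

while $H(b)\ge p\log(1/p)$. Thus $g\le1+TK/\log(1/p)$. Since $d_+=d_-$, we also have $D=(1-p)/p$.

Take $p=\log T/(2KT)$. Then $D\sim2KT/\log T$ and $g\le(1+o(1))KT/\log T$. So for large $T$, Lemma C.1 applies to every $\alpha$.

Since $\kappa\ge1$, we have $J\ge(1-\rho)T$, and hence $J/D\ge(1-\rho)\log T/(2K)$. The claim follows from Eq. (B3). ∎

### A third arm

*Proof of Proposition VII.1.* Fix a risky coin with $\theta_+\in(1/2,1)$. By Eq. (B3), we can choose $\lambda\in(0,1)$ so small that $\Phi((1-\rho)/(2\lambda))>A$ for every $\gamma$. Take $T\ge1/\lambda$.

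Suppose first that $\alpha+(1-\alpha)g\le1+\lambda T$ at some belief. We have $J/(1+\lambda T)\ge(1-\rho)/(2\lambda)$. Lemma C.1, with a suitable known arm, then gives a two-armed bandit with ratio above $A$.

Otherwise $\alpha<1$, and $I_+>(1-\gamma+\lambda)H$ at every belief. Add a third arm to the one-fair-coin problem. With probability $\lambda$ it reveals the state $s$ and pays $\tfrac12+s(\theta_+-\tfrac12)/\lambda$. Otherwise it reveals nothing and pays $\tfrac12$.

This arm has the same mean rewards as the biased coin. Its information is at most $(1-\gamma+\gamma\lambda)H<I_+$, so IDS never plays it. At the uniform prior, Eq. (3) and $J\le T$ then show that the regret of IDS is at least

$$\tfrac12\,d_+\,\mathbb E\min(T,M).$$

This bound does not depend on $H$ or $\alpha$, and it diverges as $\gamma\to1$ because $\mathbb EM_\infty=\infty$. In contrast, playing the third arm until it reveals the state costs at most $d_+/\lambda$. The ratio therefore exceeds $A$ when $\gamma$ is close enough to $1$. ∎

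## References

[1] D. Russo and B. Van Roy, Learning to optimize via information-directed sampling, *Oper. Res.* **66**, 230 (2018).

[2] A. Hirling, G. Nicoletti and A. Celani, Information-directed sampling for bandits: a primer, arXiv:2512.20096 (2025).

[3] M. H. DeGroot, Uncertainty, information, and sequential experiments, *Ann. Math. Statist.* **33**, 404 (1962).

[4] T. Lattimore and C. Szepesvári, An information-theoretic approach to minimax regret in partial monitoring, *COLT* (2019).

[5] T. Lattimore and A. György, Mirror descent and the information ratio, *COLT* (2021).

[6] J. Kirschner, T. Lattimore, C. Vernade and C. Szepesvári, Asymptotically optimal information-directed sampling, *COLT* (2021).

[7] S. Guha and K. Munagala, Stochastic regret minimization via Thompson sampling, *COLT* (2014).

[8] M. Sellke and G. Valiant, Thompson sampling is 2-competitive for mistakes, arXiv:2607.12389 (2026).

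[9] T. A. Kelley, A note on the Bernoulli two-armed bandit problem, *Ann. Statist.* **2**, 1056 (1974).

[10] R. Kakigi, A note on discounted future two-armed bandits, *Ann. Statist.* **11**, 707 (1983).

[11] R. Keener, Further contributions to the "two-armed bandit" problem, *Ann. Statist.* **13**, 418 (1985).

[12] D. A. Darling, T. Liggett and H. M. Taylor, Optimal stopping for partial sums, *Ann. Math. Statist.* **43**, 1363 (1972).

[13] J. H. B. Kemperman, The oscillating random walk, *Stochastic Process. Appl.* **2**, 1 (1974).

[14] L. D. Landau and E. M. Lifshitz, *Quantum Mechanics: Non-Relativistic Theory*, 3rd ed. (Pergamon, 1977), §35.

[15] P. Greenwood and J. Pitman, Fluctuation identities for random walk by splitting at the maximum, *Adv. Appl. Probab.* **12**, 291 (1980).

[16] K. L. Chung and W. H. J. Fuchs, On the distribution of values of sums of random variables, *Mem. Amer. Math. Soc.* **6** (1951).
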